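\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Matrix Polynomials with More Specified Eigenvalues than Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

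\begin{abstract}
\noindent
Karow and Mengi gave a singular value optimization formula for the smallest perturbation, in 2-norm, of the constant coefficient that gives an $n\times n$ matrix polynomial $r$ specified eigenvalues. Their hypotheses force $r\le n$. We find how large $r$ can be when $n\ge2$. On a set of polynomials of positive measure, their construction of the optimal perturbation can work only if $r\le\lceil n^2/2\rceil$, the formula can hold with an attained supremum only if $r\le (n-1)^2+1$, and it can hold with a finite value only if $r\le n^2$. All three bounds are reached on open sets, for any $r$ distinct points and any degree at least $2\lceil r/n\rceil$. For degrees above this value and $r\le n^2$, we also consider small perturbations of a generic polynomial that has the $r$ points as simple eigenvalues. The formula is exact in almost every direction if and only if $r\le n+1$, $r=(n-1)^2$ or $r>n^2-n$. For $n\ge3$ and $n+2$ distinct points it already fails on an open set of quadratic polynomials.
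\end{abstract}

\section{Introduction}

We ask how many eigenvalues can be specified in the singular value formula of Karow and Mengi \cite{KM}. Let $n\ge2$, and let $\Pm$ be the set of matrix polynomials
\[
P(\lambda)=\sum_{j=0}^m\lambda^jA_j,\qquad A_j\in\C^{n\times n},\quad \det A_m\ne0 .
\]
Fix a finite set $\Sp\subset\C$ and a positive integer $r$. A matrix $\Delta\in\C^{n\times n}$ is \emph{feasible} if $P(\lambda)+\Delta$ has at least $r$ eigenvalues in $\Sp$, counted with algebraic multiplicity. The distance $\tau_r(P)$ is the infimum of $\|\Delta\|_2$ over the feasible matrices. They form a closed set, so an \emph{optimal} $\Delta$ exists if $\tau_r(P)<\infty$.

Let $C(\mu,\Gamma)$ be the upper triangular $r\times r$ matrix with diagonal $\mu$ and with the entries of $\Gamma\in\C^{r(r-1)/2}$ above the diagonal. Writing $\sigma_{-k}$ for the $k$th smallest singular value, put
\begin{equation}\label{eq:kappa}
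\begin{split}
\Q(\mu,\Gamma,P)&:=\sum_{j=0}^m\big(C(\mu,\Gamma)^j\big)^T\otimes A_j,\\
\kappa_r(P)&:=\min_{\mu\in\Sp^r}\ \sup_\Gamma\ \sigma_{-r}\big(\Q(\mu,\Gamma,P)\big).
\end{split}
\end{equation}
One always has $\kappa_r(P)\le\tau_r(P)$. Let $\vect\cU$ and $\vect\cV$, with $\cU,\cV\in\C^{n\times r}$, be consistent unit left and right singular vectors for $\sigma_{-r}$ at an optimal $(\mu,\Gamma)$. If this singular value is simple and nonzero, Karow and Mengi show that $\cU^*\cU=\cV^*\cV$. If also $\rank\cV=r$, they conclude that $\kappa_r(P)=\tau_r(P)$ and that $-\kappa_r(P)\,\cU\cV^+$ is optimal \cite[Theorem 3.1]{KM}. We split their conclusion into three successively stronger properties of $P$, which concern the formula, attainment and the singular vectors.
\begin{enumerate}
\item[\bf(F)] $\kappa_r(P)=\tau_r(P)<\infty$.
\item[\bf(A)] (F) holds, and the supremum in \eqref{eq:kappa} is attained for every minimizing $\mu$.
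\item[\bf(V)] (A) holds, and at some optimal $(\mu,\Gamma)$ there are singular vectors as above such that $\cU^*\cU=\cV^*\cV$ and $-\kappa_r(P)\,\cU\cV^+$ is feasible.
\end{enumerate}

The formula goes back to Malyshev \cite{Mal}. It was developed for matrices in \cite{IN,Lip,Men}, for pencils in \cite{KMNT}, and for nonlinear eigenvalue problems in \cite{KKM}; see also the survey \cite{NP}. For general $r$ these results are conditional, and Lippert \cite{Lip} reports both numerical successes and failures of the construction for matrices. Bounds under perturbations of all coefficients, for at most $n$ distinct points, are given in \cite{KLPK}.

The range $r>n$ is empty for matrices and pencils, whereas a polynomial has $mn$ eigenvalues. The statement of \cite[Theorem 3.1]{KM} mentions this range, but $\rank\cV=r$ is impossible there. The attainment result of \cite[Appendix]{KM} also stops at $r=n$. On the other hand, the concluding remarks of \cite{KM} suggest that the formula survives without the two assumptions.

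We prove that each of the three properties has its own limit:
\[
\text{(V): } r\le\lceil n^2/2\rceil,\qquad
\text{(A): } r\le(n-1)^2+1,\qquad
\text{(F): } r\le n^2 .
\]
Above its limit, a property fails for almost every $P$, whatever $m$ and $\Sp$ are. For $r$ from $n$ up to the limit, it holds on a nonempty open set, provided that $\Sp$ consists of $r$ distinct points and $m\ge2\lceil r/n\rceil$. Note that $m\ge r/n$ is needed in any case.

We then turn to backward errors, where $P$ is close to a generic polynomial with the $r$ points as simple eigenvalues. For $r\le n^2$ and $m>2\lceil r/n\rceil$, the formula is exact in almost every direction if and only if
\begin{equation}\label{eq:good}
r\le n+1,\qquad r=(n-1)^2,\qquad\text{or}\qquad r>n^2-n .
\end{equation}
For $n=5$, for instance, the three limits are $13$, $17$ and $25$, and \eqref{eq:good} selects $r=1,\dots,6$, $r=16$ and $r=21,\dots,25$.

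The upper bound $n^2$ is the classical parameter count of pole placement \cite{WH}; what is new about it is that the formula reaches it. Our other dimension counts borrow from Steinberg's count for pairs of flags \cite{Ste} and from the generic rank bounds of semidefinite programming \cite{AHO,Pat}. Our counterexamples pass to two copies of the polynomial. A similar lifting is used for structured singular values in \cite{BFT}.

Section \ref{sec:upper} contains the upper bounds (Theorem \ref{thm:upper}). In Section \ref{sec:local} we linearize the distance problem and show that exactness is governed by the corank $d$ of a Lagrange multiplier, the dividing line being $nd<r$. This gives the sharpness of the bounds (Theorem \ref{thm:sharp}) and the classification \eqref{eq:good} (Theorem \ref{thm:class}). Section \ref{sec:ex} has two examples that can be checked by hand. The genericity arguments are in the appendices.

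\section{Upper Bounds on the Number of Specified Eigenvalues}\label{sec:upper}

In this section $m$ and $\Sp$ are arbitrary. We use the basic dimension theory of semialgebraic sets \cite{BCR} and the following rank characterization. It is stated in \cite{KM} for a dense set of $\Gamma$, which is equivalent by the semicontinuity of rank.

\begin{theorem}[{\cite[Corollary 2.3]{KM}}]\label{thm:rank}
A polynomial $R\in\Pm$ has at least $r$ eigenvalues in $\Sp$ if and only if there is a $\mu\in\Sp^r$ such that $\dim\ker\Q(\mu,\Gamma,R)\ge r$ for all $\Gamma$.
\end{theorem}

An attained supremum ties the optimal perturbation to the invariant subspaces of the perturbed polynomial. No simplicity assumption is needed for this.

\begin{lemma}\label{lem:attained}
Let $R=P+\Delta=\sum_j\lambda^jR_j$ and $C=C(\mu,\Gamma)$. Suppose that $\dim\ker\Q(\mu,\Gamma,R)\ge r$ and $\sigma_{-r}(\Q(\mu,\Gamma,P))=\|\Delta\|_2=t>0$. Then there are $\cU,\cV\in\C^{n\times r}$ of unit Frobenius norm with
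\begin{equation}\label{eq:four}
\sum_jR_j\cV C^j=0,\quad \sum_jC^j\cU^*R_j=0,\quad \Delta\cV=-t\,\cU,\quad \Delta^*\cU=-t\cV .
\end{equation}
\end{lemma}
\begin{proof}
Put $Q=\Q(\mu,\Gamma,P)$ and $D=I\otimes\Delta$. The right singular vectors of $Q$ for the singular values $\ge t$ span a subspace of codimension less than $r$. It contains a unit vector $x\in\ker(Q+D)$, and $t\le\|Qx\|=\|Dx\|\le t$. Hence $Q^*Qx=t^2x=D^*Dx$. For $y=Qx/t=-Dx/t$ we get $Q^*y=tx$ and $D^*y=-tx$, so $y^*(Q+D)=0$. Take $x=\vect\cV$ and $y=\vect\cU$.
\end{proof}

Let $N=mn$. Let $T_R\in\C^{N\times N}$ be the companion matrix with identity blocks on the superdiagonal and last block row $-R_m^{-1}[R_0\ \cdots\ R_{m-1}]$. Put $X_0=[I\ 0\ \cdots\ 0]$ and $Y_0=\col(0,\dots,0,R_m^{-1})$, where $\col$ stacks blocks vertically.

\begin{lemma}\label{lem:count}
Consider the triples $(R,W_1,W_2)$ in which $R\in\Pm$ has at least $r$ eigenvalues in $\Sp$ and $W_1,W_2$ are invariant subspaces of $T_R$. They form a set of complex dimension at most $\dim\Pm-r$.
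\end{lemma}
\begin{proof}
First replace $T_R$ by an arbitrary $T\in\C^{N\times N}$ with at least $r$ eigenvalues in $\Sp$. Extend $W_1$ and $W_2$ to complete invariant flags. Any two complete flags have a common adapted basis. So pairs of flags fall into finitely many $GL_N$-orbits, each containing the standard flag paired with a permutation of it. The matrices preserving such a pair form a linear space $\mathfrak a$ of upper triangular matrices that contains all diagonal ones. The orbit has dimension $N^2-\dim\mathfrak a$, and the eigenvalue condition has codimension at least $r$ in $\mathfrak a$. Thus the triples $(T,W_1,W_2)$ have dimension at most $N^2-r$.

Now let $g\in GL_N$, and consider
\[
(g,R,W_1,W_2)\mapsto(R_m,\ X_0g^{-1},\ gT_Rg^{-1},\ gW_1,\ gW_2).
\]
This map is injective, because $g^{-1}=\col\big(X_0g^{-1}(gT_Rg^{-1})^j\big)_{j=0}^{m-1}$. Its image has dimension at most $n^2+nN+N^2-r$. Subtract $\dim GL_N=N^2$.
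\end{proof}

\begin{theorem}[\textbf{Upper Bounds}]\label{thm:upper}
Let $n\ge2$, and let $m$ and $\Sp$ be arbitrary. Outside a semialgebraic subset of $\Pm$ of measure zero,
\begin{enumerate}
\item[\bf(i)] {\rm(V)} fails if $r>\lceil n^2/2\rceil$;
\item[\bf(ii)] {\rm(A)} fails if $r>(n-1)^2+1$;
\item[\bf(iii)] {\rm(F)} fails if $r>n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $P=R-\Delta$ with $\Delta$ optimal. Lemma \ref{lem:count} gives (iii) at once. It also shows that we may assume $t=\tau_r(P)>0$.

Suppose that \eqref{eq:four} holds. Put
\[
\mathsf X=\col(\cV C^j)_{j=0}^{m-1},\qquad
\mathsf Y=[\mathsf Y_0\ \cdots\ \mathsf Y_{m-1}],\qquad \mathsf Y_k=\sum_{j>k}C^{j-k-1}\cU^*R_j .
\]
Then $T_R\mathsf X=\mathsf XC$, $\mathsf YT_R=C\mathsf Y$, $X_0\mathsf X=\cV$ and $\mathsf YY_0=\cU^*$. So $W_1=\range\mathsf X$ and $W_2=\ker\mathsf Y$ are invariant, and the triple $(R,W_1,W_2)$ determines both
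\[
\range\cV=X_0W_1\qquad\text{and}\qquad(\range\cU)^\perp=\{z: Y_0z\in W_2\}.
\]
By \eqref{eq:four}, $\Delta/t$ maps $\range\cV$ isometrically onto $\range\cU$, and it maps $(\range\cV)^\perp$ into $(\range\cU)^\perp$. Let $k=\rank\cV\in[1,n]$. For a fixed triple, such matrices $\Delta$ form a family of real dimension at most
\[
1+k^2+2(n-k)^2 .
\]
By Lemma \ref{lem:count}, the resulting polynomials $P$ form a null set whenever the real dimension of the family is less than $2r$.

Under (A), the $\mu$ that Theorem \ref{thm:rank} gives for $R$ is minimizing, since its supremum is at most $\|\Delta\|_2$. So Lemma \ref{lem:attained} gives \eqref{eq:four}. By convexity in $k$, the dimension is at most $\max\{2(n-1)^2+2,\,n^2+1\}\le2(n-1)^2+3$. This proves (ii).

Under (V), take $\Delta=-t\,\cU\cV^+$. The identity $\cU^*\cU=\cV^*\cV$ gives the last two equations of \eqref{eq:four}, and the singular vector equations then give the first two. Moreover $\Delta$ vanishes on $(\range\cV)^\perp$. The dimension is therefore at most $1+k^2\le1+n^2$, which proves (i).
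\end{proof}

\section{The Formula near a Polynomial with the Specified Eigenvalues}\label{sec:local}

From now on $\Sp=\{\lambda_1,\dots,\lambda_r\}$ consists of $r\le n^2$ distinct points, and $\Lambda=\diag(\lambda_i)$. Let $\cM$ be the set of polynomials in $\Pm$ that have every $\lambda_i$ as a simple eigenvalue. When nonempty, it is a connected complex manifold (Lemma \ref{lem:irred}). \emph{Eigenvector matrices} of $R\in\cM$ are matrices $U=[u_1\cdots u_r]$ and $V=[v_1\cdots v_r]$ with nonzero columns such that $u_i^*R(\lambda_i)=0$ and $R(\lambda_i)v_i=0$.

Let $P_0\in\cM$, and let $E$ be a matrix polynomial of degree at most $m$. We say that a property holds \emph{along} $E$ if it holds for $P_0-\epsilon E'$ whenever $0<\epsilon<\epsilon_0$ and $\|E'-E\|<\epsilon_0$, for some $\epsilon_0>0$. These polynomials form a nonempty open subset of $\Pm$.

For $\mu=(\lambda_1,\dots,\lambda_r)$, the matrices $C(\mu,\Gamma)$ are exactly the matrices $S^{-1}\Lambda S$ with $S$ invertible and upper triangular. For any polynomial $R$ and $X=[x_1\cdots x_r]$, put $\cR(X)=[R(\lambda_1)x_1\ \cdots\ R(\lambda_r)x_r]$. Then
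\begin{equation}\label{eq:weight}
\Q(\mu,\Gamma,R)\vect(XS)=\vect(\cR(X)S).
\end{equation}
So the singular values of $\Q(\mu,\Gamma,R)$ are those of $\cR$ in the norm $\|X\|_H^2=\tr(XHX^*)$, where $H=SS^*$. Every positive definite $H$ occurs. In particular, the order of the $\lambda_i$ affects neither the supremum nor its attainment.

\subsection{The Linearized Problem}

Given \emph{data} $(U,V,b)\in\C^{n\times r}\times\C^{n\times r}\times\C^r$, define the mutually adjoint maps
\[
\ell(D)=(u_i^*Dv_i)_{i=1}^r,\qquad Z(a)=U\diag(a)V^* .
\]
The data are \emph{admissible} if $\ell$ is onto and $b\ne0$. In that case the duality between the 2-norm and the trace norm $\|\cdot\|_*$ gives
\begin{equation}\label{eq:lin}
\nu:=\min\{\|D\|_2:\ \ell(D)=b\}=\max\{\Re\, c^*b:\ \|Z(c)\|_*=1\}.
\end{equation}
We call the minimizers \emph{solutions} and the maximizers \emph{multipliers}. Matrices $D$ and vectors $c$ that satisfy the constraints are both optimal exactly when $\tr(Z(c)^*D)=\|D\|_2$. Equivalently, after unitary changes of coordinates on the left and on the right,
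\begin{equation}\label{eq:aligned}
Z(c)=Z_1\oplus0_d,\quad Z_1\succ0,\quad \tr Z_1=1,\quad D=\nu I_{n-d}\oplus D_2,\quad \|D_2\|_2\le\nu .
\end{equation}
Such changes do not affect (F), (A) or (V). The optimality condition is closed, and solutions and multipliers are locally bounded. So if data converge to admissible data, the limit points of their solutions and multipliers are solutions and multipliers.

We call $d$ the \emph{corank} of $c$. In the coordinates \eqref{eq:aligned}, the subscripts $1$ and $2$ on an $n\times r$ matrix denote its first $n-d$ and last $d$ rows. The maps
\[
\Phi(a)=U_2\diag(a)V^*,\quad \Psi(a)=U\diag(a)V_2^*,\quad \Theta(a)=U_2\diag(a)V_2^*
\]
give the last $d$ rows, the last $d$ columns and the trailing block of $Z(a)$. All three vanish at $c$.

Admissible data are \emph{regular} if the following hold.
\begin{enumerate}
\item Any $\min\{n,r\}$ columns of $U$ are independent, and likewise for $V$.
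\item The multiplier is unique, and all multipliers of all nearby data have the same support $J$ and the same corank $d$.
\item The data are of one of two types.

\textbf{Type I:} $|J|\le n$ or $d=0$.

\textbf{Type II:} $|J|=r$, $1\le d\le\min\{n-1,r-n\}$, $d^2<r$, and both $\Phi$ and $\Psi$ have rank $\min\{nd,r-1\}$.
\end{enumerate}
Almost all data are regular (Lemma \ref{lem:regular}).

To produce a given corank, let $\cX_{r,d}$ be the set of pairs $(U,V)$ of $n\times r$ matrices of rank $n$ with $\rank UV^*=n-d$. For such a pair we use coordinates in which $UV^*=Z_1\oplus0_d$ with $Z_1\succ0$, and define $\Phi,\Psi,\Theta$ as above. Let $\one$ be the vector of ones.

\begin{lemma}\label{lem:stable}
Let $(U,V)\in\cX_{r,d}$ with $0\le d<n$, and let $\Theta$ be onto. Suppose that $Z(a)$ is the direct sum of a Hermitian matrix and $0_d$ only when $a\in\C\one$. Put $E=I_{n-d}\oplus0_d$. Then $(U,V,\ell(E))$ is admissible, and its only multiplier is $c=\one/\tr Z_1$. For nearby data, every multiplier is close to $c$ and has corank $d$, and $\|D_2\|_2<\nu$ in \eqref{eq:aligned}.
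\end{lemma}
\begin{proof}
The hypothesis and $Z(\one)\neq0$ make $Z$ injective, and $c^*\ell(E)=1$. The pair $E,c$ satisfies \eqref{eq:aligned}. For any other multiplier $c'$, the equality $\tr(Z(c')^*E)=\|Z(c')\|_*$ makes $Z(c')$ the direct sum of a positive semidefinite matrix and $0_d$. Hence $c'=c$. Any solution has the form $I\oplus D_2$ with $D_2\perp\range\Theta$, so it equals $E$.

For nearby data, multipliers $c'$ and solutions $D$ are therefore close to $c$ and $E$. Thus $\rank Z(c')\ge n-d$, while the largest singular value of $D$ has multiplicity at most $n-d$. Now apply \eqref{eq:aligned}.
\end{proof}

The \emph{data of} $(P_0,E)$ consist of eigenvector matrices $U,V$ of $P_0$ and the vector $b=(u_i^*E(\lambda_i)v_i)_i$.

\begin{lemma}\label{lem:limit}
Let the data of $(P_0,E)$ be admissible. Let $P_j=P_0-\epsilon_jE_j$ with $\epsilon_j\downarrow0$ and $E_j\to E$. For large $j$ the following hold.
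\begin{enumerate}
\item[\bf(i)] $\tau_r(P_j)=O(\epsilon_j)$, and $P_j+\Delta_j\in\cM$ for every optimal $\Delta_j$.
\item[\bf(ii)] $\Delta_j/\epsilon_j$ solves \eqref{eq:lin} for data that converge to $(U,V,b)$ and whose first two components are eigenvector matrices of $P_j+\Delta_j$.
\item[\bf(iii)] The minimizing $\mu$ for $P_j$ are the permutations of $(\lambda_1,\dots,\lambda_r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Near $P_0$ no $\lambda_i$ is a multiple eigenvalue. There, having $r$ eigenvalues in $\Sp$ means that $\det R(\lambda_i)=0$ for all $i$. At a point of $\cM$, the differential of $R\mapsto\det R(\lambda_i)$ is a nonzero multiple of $\dot R\mapsto u_i^*\dot R(\lambda_i)v_i$. Since $\ell$ is onto, the implicit function theorem gives (i), and expansion at $P_0$ gives $\ell(\Delta_j)/\epsilon_j\to b$.

Choose eigenvector matrices of $P_j+\Delta_j$ converging to $U,V$, and let $\ell_j$ be the associated map. Then $\ell_j(\Delta_j)/\epsilon_j\to b$. Near $\Delta_j$ the feasible set is a manifold with tangent space $\ker\ell_j$. Suppose that $\ell_j(\Delta')=\ell_j(\Delta_j)$ and $\|\Delta'\|_2<\|\Delta_j\|_2$. By convexity, the norm then decreases along a feasible curve with tangent $\Delta'-\Delta_j$. This is impossible, which proves (ii).

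If $\mu$ has a repeated entry, then $P_0$ has fewer than $r$ eigenvalues among the entries of $\mu$. By Theorem \ref{thm:rank}, $\sigma_{-r}(\Q(\mu,\Gamma,P_0))>0$ for some $\Gamma$. The supremum for this $\mu$ thus stays away from zero, while $\kappa_r(P_j)\to0$. This proves (iii).
\end{proof}

\subsection{Construction of Maximizing Weights}

We build weights $H$ for which the distance is almost a singular value, while the $(r+1)$st smallest singular value stays large. When $nd<r$ this can be done even though $H$ degenerates.

\begin{proposition}\label{prop:exact}
Let the data of $(P_0,E)$ be regular.
\begin{enumerate}
\item[\bf(i)] For type I, {\rm(A)} holds along $E$. If $d=0$, so does {\rm(V)}.
\item[\bf(ii)] For type II with $nd<r$, {\rm(F)} holds along $E$, but the supremum is not attained for any minimizing $\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to show that every sequence as in Lemma \ref{lem:limit} has a term with the stated properties. For each term choose an optimal perturbation, a multiplier and coordinates \eqref{eq:aligned}. Pass to a subsequence on which the coordinate changes converge. We drop the index $j$ and write $R=P+\Delta$ and $t=\|\Delta\|_2=\tau_r(P)$. The symbols $U,V,c$ now refer to $R$. They converge, and $t\to0$.

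\emph{The weights.} Let $\hat U=U\diag(c)$, and let $\hat V$ be $V$ with the columns outside $J$ set to zero. Then $\hat U\hat V^*=Z_1\oplus0$. For type I the matrices $\hat U$, $\hat V$ and $\hat U\hat V^*$ have equal ranks, so $\hat U_2$ and $\hat V_2$ are zero or empty. Let $\Pi$ be the orthogonal projector onto $\ker\hat V$. For $0<\eta\le1$ put
\[
G=\hat U_1^*Z_1^{-1}\hat U_1+\Pi,\qquad
H_\eta=G+\eta^{-1}\hat U_2^*\hat U_2+\eta\,\hat V_2^*\hat V_2 .
\]
A vector in $\ker\Pi$ has the form $x=\hat V_1^*a_1+\hat V_2^*a_2$, and then $\hat U_1x=Z_1a_1$. Hence $\ker G=\range\hat V_2^*$ and $H_\eta\succ0$. Write $H_\eta=SS^*$ as in \eqref{eq:weight}, and let $Q_\eta$ be the corresponding matrix $\Q(\mu,\Gamma,P)$.

\emph{A singular value near $t$.} Put $\cV=\hat VS$ and $\cU=-\hat US^{-*}$. Since $\hat U\hat V^*=Z_1\oplus0$, we have $\|\cV\|_F^2=1+\eta\|\hat V\hat V_2^*\|_F^2$. For any matrix $M$, the inequality $H_\eta\succeq M^*M$ implies $MH_\eta^{-1}M^*\preceq I$. Taking $M=Z_1^{-1/2}\hat U_1$ and $M=\eta^{-1/2}\hat U_2$ gives $\|\cU\|_F^2\le1+\eta d$. Also $\tr(\cU^*\Delta\cV)=-t$. Therefore $\|\cU\|_F\|\cV\|_F\ge1$, and
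\begin{equation}\label{eq:res}
\|\Delta\cV+t\,\cU\|_F^2,\ \ \|\Delta^*\cU+t\cV\|_F^2\ \le\ t^2\big(\|\cU\|_F^2+\|\cV\|_F^2-2\big)=O(\eta).
\end{equation}
By \eqref{eq:weight}, $\vect\cV$ and $\vect\cU$ are right and left null vectors of $Q_\eta+I\otimes\Delta$. So $\col(\vect\cU,\vect\cV)$ is an approximate eigenvector of the Hermitian matrix $\left[\begin{smallmatrix}0&Q_\eta\\Q_\eta^*&0\end{smallmatrix}\right]$ for the value $t$. It follows that $Q_\eta$ has a singular value $t+O(\sqrt\eta)$.

\emph{Its position.} We construct a linear map $\cF$ on $\C^{n\times r}$ such that
\begin{equation}\label{eq:ginv}
\cR\cF\cR=\cR,\qquad \cF(X)\hat U_2^*=0,\qquad \cF(A\hat V_2)=0
\end{equation}
for all $X$ and all $A\in\C^{n\times d}$. Adjoints and pseudoinverses are taken in the Frobenius inner product. For type I take $\cF=\cR^+$. For type II put
\[
\mathcal K(a)=V\diag(a),\quad \mathcal L(a)=U\diag(a),\quad \rho(X)=X\hat U_2^*,\quad \rho'(X)=X\hat V_2^* .
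\]
Then $\cR\mathcal K=0$ and $\mathcal L^*\cR=0$. Since $nd<r$, the maps $\Phi$ and $\Psi$ are onto. As $c$ has no zero entry, $\rho\mathcal K$ and $\rho'\mathcal L$ are onto as well. Hence
\[
\cF=\big(I-\mathcal K(\rho\mathcal K)^+\rho\big)\ \cR^+\ \big(I-\mathcal L(\rho'\mathcal L)^+\rho'\big)^*
\]
satisfies \eqref{eq:ginv}.

By \eqref{eq:ginv} we have $\cF(X)=\cF(XGG^+)$, and
\[
\|\cF(X)\|_{H_\eta}\le\|\cF(X)\|_{H_1}\le L\|X\|_{H_\eta},\qquad
L:=\|H_1\|_2^{1/2}\,\|\cF\|\,\|G^+\|_2^{1/2}.
\]
The number $L$ does not depend on $\eta$. It is bounded along the sequence, because every matrix that we invert or pseudoinvert converges to a limit of the same rank. Now $\cF\cR(X)-X\in\ker\cR$. So if $X$ is $H_\eta$-orthogonal to the $r$-dimensional space $\ker\cR$, then
\[
\|X\|_{H_\eta}\le\|\cF\cR(X)\|_{H_\eta}\le L\|\cR(X)\|_{H_\eta}.
\]
Thus $\sigma_{-(r+1)}(Q_\eta)\ge1/L-t$. Fix a term of the sequence with $1/L>2t$. For small $\eta$, the singular value $t+O(\sqrt\eta)$ is among the $r$ smallest. Letting $\eta\to0$ and using Lemma \ref{lem:limit}(iii) gives $\kappa_r(P)\ge t$, which is (F).

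\emph{Attainment.} For type I the weight does not depend on $\eta$. So the residuals in \eqref{eq:res} vanish, and (A) holds. Moreover $\cU$ and $\cV$ give unit singular vectors, and $t\,\cU^*\cU=-\cU^*\Delta\cV=t\cV^*\cV$. If $d=0$, then $\cV\cV^+=I$ and $\Delta=-t\,\cU\cV^+$, which is (V).

For type II, suppose that some triangular $S$ attains the supremum. The matrices of Lemma \ref{lem:attained} then have the form $\cV=V\diag(a)S$ and $\cU=-U\diag(a')S^{-*}$. With $c_i'=a_i'\bar a_i$ we have $Z(c')=-\cU\cV^*$. So $\|Z(c')\|_*\le1$ and $\tr(Z(c')^*\Delta)=t$, and $c'$ is a multiplier. By regularity it has no zero entry, so $\rank\cV=n$. Then $\Delta^*Z(c')=t\cV\cV^*$ is invertible, which contradicts $d\ge1$.
\end{proof}

\subsection{Perturbing Two Copies of the Polynomial}

Let $\mathbf\Delta\in\C^{2n\times2n}$. We claim that
\begin{equation}\label{eq:double}
\sum_{i=1}^r\dim\ker\big(I_2\otimes P(\lambda_i)+\mathbf\Delta\big)\ge2r-1
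\quad\Longrightarrow\quad \kappa_r(P)\le\|\mathbf\Delta\|_2 .
\end{equation}
Indeed, let $\mu=(\lambda_1,\dots,\lambda_r)$. By \eqref{eq:weight}, the matrix $\Q(\mu,\Gamma,I_2\otimes P+\mathbf\Delta)$ has nullity at least $2r-1$. The singular values of $\Q(\mu,\Gamma,I_2\otimes P)$ are those of $\Q(\mu,\Gamma,P)$, each listed twice. So the $(2r-1)$st smallest of them is $\sigma_{-r}(\Q(\mu,\Gamma,P))$, and it is at most $\|\mathbf\Delta\|_2$.

The second copy may therefore miss one eigenvalue. We shall spend the resulting slack on a coupling that lowers the cost for the first copy. Call $P_0\in\cM$ \emph{obstructed} if, for some $1\le d<n$, it has eigenvector matrices $(U,V)\in\cX_{r,d}$ with the following properties.
\begin{enumerate}
\item $\Phi$ and $\Psi$ have rank $r-1$, and $\Theta$ is onto.
\item There are $B,B'\in\ker\ell$ such that the first $n-d$ columns of $B$ and the first $n-d$ rows of $B'$ vanish, and
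\begin{equation}\label{eq:beta}
\beta:=\sum_{i=1}^ru_i^*B'P_0(\lambda_i)^+Bv_i\ne0 .
\end{equation}
\end{enumerate}
The nonzero blocks of $B$ and $B'$ range over $(\range\Psi)^\perp$ and $(\range\Phi)^\perp$. Given the first property, nonzero choices thus exist exactly when $nd\ge r$. Since $Bv_i$ and $u_i^*B'$ lie in the column and row spaces of $P_0(\lambda_i)$, any generalized inverse may be used in \eqref{eq:beta}.

\begin{proposition}\label{prop:fail}
If $P_0$ is obstructed, then $\kappa_r<\tau_r<\infty$ along the constant direction $E=I_{n-d}\oplus0_d$. If one element of $\cM$ is obstructed, then almost all are.
\end{proposition}
\begin{proof}
Lemma \ref{lem:stable} applies. Take a sequence as in Lemma \ref{lem:limit}, with the conventions of the previous proof. For its late terms the multiplier $c$ has corank $d$, and $\Delta=tI\oplus\Delta_2$ with $\|\Delta_2\|_2<t$. The maps $\Phi$ and $\Psi$ still have rank $r-1$, so the spaces of matrices $B$ and $B'$ converge. Put
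\[
y_i=u_i^*B'R(\lambda_i)^+Bv_i,\qquad y_i'=u_i^*BR(\lambda_i)^+B'v_i .
\]
By \eqref{eq:beta}, we can fix a term and choose $B,B'$ for it so that $c^*y=-1$ and $c_1\ne0$.

Since $\ker\Psi=\C c$ and $\Phi(c)=0$, the map $\ell$ sends the matrices with zero leading block onto $c^\perp$. Also $c^*\ell(I\oplus0)=1$. So every $z\in\C^r$ equals $\ell(D(z))$ for some matrix $D(z)$ with leading block $(c^*z)I_{n-d}$. Given $\omega>0$, choose $\theta\in\C$ with $c^*(y'+\theta e_1)=-\omega$, and put
\[
W_1=\begin{bmatrix}0&B'\\B&0\end{bmatrix},\qquad
W_2=\begin{bmatrix}D(y)&0\\0&D(y'+\theta e_1)\end{bmatrix}.
\]

For small $W\in\C^{2n\times2n}$, the nullity of $I_2\otimes R(\lambda_i)+W$ equals that of the $2\times2$ Schur complement
\[
g_i(W)=(I_2\otimes u_i)^*\,W\big(I+(I_2\otimes R(\lambda_i)^+)W\big)^{-1}(I_2\otimes v_i).
\]
Our choices give $g_i(sW_1+s^2W_2)=\diag(0,s^2\theta\delta_{i1})+O(s^3)$ for real $s\to0$. The differential of $(g_1,\dots,g_r)$ at zero applies $\ell$ to each of the four blocks, so it is onto. By the implicit function theorem, a correction of size $O(s^3)$ removes the remainder. We obtain
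\[
\mathbf\Delta=I_2\otimes\Delta+sW_1+s^2W_2+O(s^3)
\]
that satisfies the hypothesis of \eqref{eq:double}.

It remains to show that $\|\mathbf\Delta\|_2<t$. Let $\mathcal T_1$ and $\mathcal T_2$ be the spans of the first $n-d$ coordinates in the two copies. At $s=0$ the matrix $t^2I-\mathbf\Delta^*\mathbf\Delta$ vanishes on $\mathcal T_1\oplus\mathcal T_2$ and is positive definite on the orthogonal complement. Both $W_1$ and $W_1^*$ vanish on $\mathcal T_1$, and the compression of $W_1$ to $\mathcal T_2$ is zero. Eliminating the positive definite block therefore leaves the Schur complement
\[
s^2\begin{bmatrix}2tI&0\\0&2t\omega I-K\end{bmatrix}+O(s^3)
\]
on $\mathcal T_1\oplus\mathcal T_2$, where the Hermitian matrix $K$ depends only on $\Delta$ and $W_1$. Choose $\omega$ large and then $s>0$ small. The Schur complement is then positive definite, so $\kappa_r(P)\le\|\mathbf\Delta\|_2<t=\tau_r(P)$.

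For the last assertion, note a consequence of Lemma \ref{lem:stable}:
\begin{equation}\label{eq:rescale}
\begin{gathered}
\text{every pair near $(U,V)$ becomes a pair in $\cX_{r,d}$ near $(U,V)$}\\
\text{after a scaling of the columns of its first matrix.}
\end{gathered}
\end{equation}
The scaling factors are the entries of a multiplier, times $\tr Z_1$. The rank conditions and \eqref{eq:beta} persist as above, so the obstructed set is open in $\cM$.

This set is also constructible. Indeed, the conditions on $B$ and $B'$ read $BVU^*=0=VU^*B'$ and $\ell(B)=\ell(B')=0$. The three ranks can be computed from $V\diag(a)U^*$ and any bases of the null spaces of $VU^*$. So the definition consists of polynomial equations and inequations in $P_0$, $U^*$, $V$, $B$, $B'$, these bases and generalized inverses of the $P_0(\lambda_i)$, and Chevalley's theorem applies. Since $\cM$ is irreducible (Lemma \ref{lem:irred}), a constructible subset with an interior point has a null complement.
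\end{proof}

\subsection{Main Results}

It remains to see which coranks occur.

\begin{theorem}[\textbf{Sharpness of the Three Bounds}]\label{thm:sharp}
Let $n\ge2$, let $\Sp$ consist of $r$ distinct points, and let $m\ge2\lceil r/n\rceil$. There is a nonempty open subset of $\Pm$ on which
\begin{enumerate}
\item[\bf(i)] {\rm(V)} holds, if $n\le r\le\lceil n^2/2\rceil$;
\item[\bf(ii)] {\rm(A)} holds, if $r\le(n-1)^2+1$;
\item[\bf(iii)] {\rm(F)} holds and the supremum is not attained for any minimizing $\mu$, if $n<r\le n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:regular} and \ref{lem:realize}(i), almost all data are regular and are the data of some $(P_0,E)$. By Proposition \ref{prop:exact}, it suffices to find an open set of data with a suitable multiplier.

(i) Lemmas \ref{lem:herm} and \ref{lem:stable} give an open set with $d=0$.

(ii) Take $u_1=v_1=e_1$ and $b=e_1$. Let $u_iv_i^*$, $i\ge2$, be distinct matrix units in the trailing block of order $n-1$. For nearby data, choose coordinates in which the first constraint reads $D_{11}=\nu$, with $\nu>0$ close to $1$. The other constraints can be met by $D=\nu\oplus D_2$ with $D_2$ small. By \eqref{eq:aligned} there is a multiplier with support $\{1\}$, so the regular data in this neighborhood have type I.

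(iii) Let $d=\lfloor(r-1)/n\rfloor$. Then $1\le d\le\min\{n-1,r-n\}$ and $d^2\le nd<r\le n(d+1)$. By Lemma \ref{lem:ranks}, a generic pair in $\cX_{r,d}$ satisfies the hypotheses of Lemma \ref{lem:stable}. This gives an open set of data with full support and corank $d$.
\end{proof}

Part (iii) also shows that the restriction $r\le n$ in the generic attainment result of \cite{KM} is sharp.

\begin{theorem}[\textbf{Exactness for Small Perturbations}]\label{thm:class}
Let $n\ge2$, and let $\Sp$ consist of $r\le n^2$ distinct points. Assume either that $m>2\lceil r/n\rceil$, or that $n\ge3$, $r\le n+2$ and $m\ge2$.
\begin{enumerate}
\item[\bf(i)] If $r\le n+1$, $r=(n-1)^2$ or $r>n^2-n$, then {\rm(F)} holds along $E$ for almost every $P_0\in\cM$ and almost every $E$.
\item[\bf(ii)] For every other $r$, almost every $P_0\in\cM$ has a constant direction $E$ along which $\kappa_r<\tau_r<\infty$.
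\end{enumerate}
\end{theorem}
\begin{proof}
(i) The nonregular data lie in the zero set of a nonzero real polynomial, by Lemma \ref{lem:regular}. Pull this polynomial back to the connected manifold of quadruples $(P_0,U,V,E)$ (Lemma \ref{lem:irred}). By Lemma \ref{lem:realize}(i) or Lemma \ref{lem:quadratic}, the resulting real analytic function is not identically zero. So almost every $(P_0,E)$ has regular data for some choice of eigenvectors.

By Proposition \ref{prop:exact}, we need only check that type II implies $nd<r$. If $r\le n+1$, then $1\le d\le r-n$ forces $r=n+1$ and $d=1$. If $r=(n-1)^2$, then $d^2<r$ gives $nd\le n(n-2)=r-1$. If $r>n^2-n$, then $nd\le n(n-1)<r$.

(ii) Here $n+2\le r\le n^2-n$ and $r\ne(n-1)^2$. Put $d=\lceil r/n\rceil$, so that $2\le d\le n-1$ and $n(d-1)<r\le nd$. We have $d\le r-n$: this is clear for $d=2$, and $r-n>n$ for $d\ge3$.

We also have $d^2<r$. If $d\le n-2$, then $r>(d+2)(d-1)\ge d^2$. If $d=n-1$, then $r\ge n(n-2)+1=d^2$, and equality has been excluded. Now Lemma \ref{lem:realize}(ii) or Lemma \ref{lem:quadratic} provides an obstructed polynomial, and Proposition \ref{prop:fail} applies.
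\end{proof}

\begin{corollary}[\textbf{Failure for Quadratic Polynomials}]
Let $n\ge3$, and let $\Sp$ be any set of $r=n+2$ distinct points. Then $\kappa_r<\tau_r<\infty$ on a nonempty open set of $n\times n$ quadratic polynomials.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{An Exact Formula with an Unattained Supremum}

Let $\Sp$ be the set of cube roots of unity, let $r=3$, and put
\[
P_0(\lambda)=\begin{bmatrix}1&-\lambda^2\\-\lambda^2&\lambda\end{bmatrix},\qquad \det P_0(\lambda)=\lambda(1-\lambda^3).
\]
At $\lambda\in\Sp$ the eigenvectors are $u^*=v^T=[1\ \ \lambda]$. Thus $UV^*=3e_1e_1^T$, and $Z(a)$ ranges over all complex symmetric matrices. We have $d=1$, and $\Phi,\Psi,\Theta$ are onto. By Lemma \ref{lem:stable}, the data of $(P_0,e_1e_1^T)$ are regular of type II, with $nd=2<r$.

Let $P=P_0-\epsilon e_1e_1^T$ with $\epsilon>0$ small. Modulo $\lambda^3-1$, the coefficient of $\lambda$ in $\det(P+\Delta)$ is $\Delta_{11}-\epsilon$, so $\tau_3(P)=\epsilon$. By Proposition \ref{prop:exact}, the formula returns $\epsilon$, but no $\Gamma$ attains this value for a minimizing $\mu$.

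\subsection{Five Eigenvalues of a $3\times3$ Polynomial}

Let $\Sp$ be the set of fifth roots of unity, let $r=5$, and put
\[
P_0(\lambda)=(\lambda^5-1)I+\begin{bmatrix}2\lambda^4&-\lambda^3&-1\\-\lambda&2&-\lambda^2\\-\lambda^2&-\lambda&2\lambda^3\end{bmatrix}.
\]
At $\lambda\in\Sp$ this matrix has rank two, with $u^*=[1\ \ \lambda^3\ \ \lambda^2]$ and $v=[1\ \ \lambda\ \ \lambda^4]^T$. The eigenvalue is simple, because $u^*P_0'(\lambda)v=5\lambda^4(1+\lambda+2\lambda^4)\ne0$. We have $UV^*=5e_1e_1^T$, so $d=2$, and $Z(a)$ ranges over the matrices
\[
\begin{bmatrix}z_0&z_1&z_4\\z_3&z_4&z_2\\z_2&z_3&z_1\end{bmatrix},\qquad z_0,\dots,z_4\in\C .
\]
Hence $\Phi$, $\Psi$ and $\Theta$ all have rank $4$.

Take $B=e_1e_2^T-e_3e_3^T$ and $B'=e_2e_1^T-e_3e_2^T$, both in $\ker\ell$. The vector $x=\frac13[\lambda^2\ \ 0\ \ {-\lambda}]^T$ solves $P_0(\lambda)x=Bv$, and $u^*B'x=\frac13$. So $\beta=\frac53$, and $P_0$ is obstructed. For all small $\epsilon>0$, the formula is strictly smaller than the distance at $P_0-\epsilon e_1e_1^T$ and throughout a neighborhood of it.

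\section{Concluding Remarks}

For distinct points and sufficiently large degree, the singular value formula reaches well beyond $r=n$, but its three conclusions stop at different places. This matters for computation. For $r>(n-1)^2+1$ and almost every $P$, the proof of Theorem \ref{thm:upper} shows that maximizing over any bounded set of $\Gamma$ strictly underestimates the distance.

Two questions remain open here. Our constructions use distinct points and, in general, about twice the least possible degree, and we have not found the limits for lower degrees or for multiple eigenvalues. Also, Theorem \ref{thm:class} is local. It does not say whether the formula holds far from $\cM$ for the values of $r$ in \eqref{eq:good}.

\appendix

\section{Generic ranks in the linearized problem}

In the first lemma $r$ may exceed $n^2$. We use the entries of $U^*$ and $V$ as complex coordinates. For fixed $V$ of rank $n$, the map $U^*\mapsto VU^*$ is a linear surjection. The $n\times n$ matrices of rank $n-d$ form an irreducible variety of codimension $d^2$. So $\cX_{r,d}$, when nonempty, is irreducible of dimension $2nr-d^2$. By Sylvester's rank inequality it is empty unless $d\le r-n$. \emph{Generic} means belonging to a nonempty Zariski open subset.

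\begin{lemma}\label{lem:ranks}
Let $1\le d\le\min\{n,r-n\}$. Then $\cX_{r,d}$ is nonempty, and a generic pair in it satisfies
\[
\rank\Phi=\rank\Psi=\min\{nd,r-1\},\qquad \rank\Theta=\min\{d^2,r-1\}.
\]
If also $d<n$ and $r\le n(d+1)$, then generically $\ker\Phi\cap\ker\Psi=\C\one$.
\end{lemma}
\begin{proof}
The stated ranks are the largest possible. By irreducibility, one example for each claim suffices. Let $U$ and $V$ consist of the rows of the unitary Fourier matrix of order $r$ indexed by $\mathcal A,\mathcal B\subset\mathbb Z/r\mathbb Z$, where $|\mathcal A|=|\mathcal B|=n$ and $|\mathcal A\cap\mathcal B|=n-d$. Then $(U,V)\in\cX_{r,d}$, and
\[
Z(a)=(z_{k-j})_{j\in\mathcal A,\,k\in\mathcal B},
\]
where $z$ is a Fourier transform of $a$ and so is arbitrary. The rows of $U_2$ and $V_2$ are indexed by $\mathcal A\setminus\mathcal B$ and $\mathcal B\setminus\mathcal A$. Each rank is thus a number of distinct differences $k-j$.

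Below, brackets denote intervals of integers. For $1\le p\le r-d$ put
\[
K_p=\big\{\min\{1+(j-1)p,\ r-p-d+j\}:\ 1\le j\le d\big\}\subset[1,r-p].
\]
This set has $d$ elements, starts at $1$, and has steps between $1$ and $p$. Hence $K_p+[0,p-1]=[1,\min\{pd,r-1\}]$.

The choice $\mathcal A=[1-n,0]$, $\mathcal B=[1-n,-d]\cup K_n$ gives the rank of $\Psi$, and that of $\Phi$ follows by symmetry. If $d<n$, the differences occurring in $\Phi$ for this same choice include $[1-n,-1]$. For $r\le n(d+1)$, the maps $\Phi$ and $\Psi$ together then involve every nonzero residue, which gives the last claim. For $\Theta$, take $\mathcal A\setminus\mathcal B=[1-d,0]$ and $\mathcal B\setminus\mathcal A=K_d$, and let $\mathcal A\cap\mathcal B$ be any $n-d$ of the remaining residues.
\end{proof}

\begin{lemma}\label{lem:herm}
If $n\le r\le\lceil n^2/2\rceil$, there are $U,V$ with $UV^*=I$ such that $Z(a)$ is Hermitian only when $a\in\C\one$.
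\end{lemma}
\begin{proof}
The set $\mathcal Y$ of pairs $(X,Y)$ of $n\times r$ matrices with $XY^T=I$ is a connected complex manifold. To a point of $\mathcal Y\times\mathcal Y$ associate the linear map
\begin{equation}\label{eq:twomaps}
(a,a')\mapsto X\diag(a)Y^T-X'\diag(a')Y'^T,
\end{equation}
which vanishes at $(\one,\one)$.

Take a generic pair $([X\ X'],[\bar Y\ {-\bar Y'}])\in\cX_{2r,n}$. The matrix $XY^T=X'Y'^T$ is invertible, since this is so when all four blocks equal $[I\ 0]$. By Lemma \ref{lem:ranks}, the map \eqref{eq:twomaps} has rank $\min\{n^2,2r-1\}=2r-1$. Multiplying $X$ and $X'$ by $(XY^T)^{-1}$ gives a point of $\mathcal Y\times\mathcal Y$ with the same rank.

So some minor of order $2r-1$ is a nonzero holomorphic function on $\mathcal Y\times\mathcal Y$. It cannot vanish identically on the submanifold $(X',Y')=(\bar Y,\bar X)$, which is totally real of maximal dimension. At a point of this submanifold where it is nonzero, put $U=X$ and $V=\bar Y$. Then \eqref{eq:twomaps} equals $Z(a)-Z(\bar a')^*$ and has kernel $\C(\one,\one)$. Take $a'=\bar a$.
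\end{proof}

\begin{lemma}\label{lem:regular}
For $r\le n^2$, all data outside a semialgebraic set of measure zero are regular.
\end{lemma}
\begin{proof}
All sets in this proof are semialgebraic. Admissibility holds almost everywhere, since the $u_iv_i^*$ can be distinct matrix units, and so does the condition on the columns. For fixed $U,V$, the value $\nu$ is a norm of $b$, and the multipliers are its subgradients. So the multiplier is unique almost everywhere. For given $J$ and $d$, the data having a multiplier with this support and corank form a semialgebraic set, whose boundary is null. Removing the finitely many boundaries gives the second condition of regularity.

Now fix $J$ and $d$ with $p=|J|>n$ and $d\ge1$. Then $d\le\min\{n-1,p-n\}$. Put $c'=\nu c$, so that $\nu=\|Z(c')\|_*$. By \eqref{eq:aligned}, the data are determined semialgebraically by the following, listed with their complex dimensions:
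\begin{itemize}
\item the nonzero entries of $c'$: $p$;
\item the pair $(U_J\diag(c'_J),V_J)\in\cX_{p,d}$, formed from the columns in $J$: $2np-d^2$;
\item the other columns of $U$ and $V$: $2n(r-p)$;
\item the vector $\ell(0\oplus D_2)$, which lies in a space fixed by the previous items: $\rank\Theta\le\min\{d^2,r-1\}$.
\end{itemize}
The total is at most $2nr+p-d^2+\min\{d^2,r-1\}$, while the space of data has dimension $2nr+r$. So we get a null set unless $p=r$ and $d^2<r$. In that case the same count shows that the nongeneric pairs in $\cX_{r,d}$ contribute a null set. Lemma \ref{lem:ranks} now gives type II.
\end{proof}

\section{Polynomials with given eigenvectors}

\begin{lemma}\label{lem:irred}
If $\cM$ is nonempty, it is a smooth irreducible variety. The triples $(R,U,V)$, with $U,V$ eigenvector matrices of $R\in\cM$, form a connected manifold.
\end{lemma}
\begin{proof}
For $R\in\cM$ the vectors $\col(\lambda_i^jv_i)_{j<m}$ are independent, being eigenvectors of $T_R$. The matrices $V$ with this property form a Zariski open set. Over it the equations $R(\lambda_i)v_i=0$ are independent and define a vector bundle. The set $\cM$ is the image of a Zariski open subset of this bundle, so it is irreducible. The functionals $\dot R\mapsto u_i^*\dot R(\lambda_i)v_i$ are independent for the same reason, so $\cM$ is smooth. The triples form a bundle over $\cM$ with fiber $(\C\setminus\{0\})^{2r}$.
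\end{proof}

\begin{lemma}\label{lem:realize}
Let $q=\lceil r/n\rceil$.
\begin{enumerate}
\item[\bf(i)] If $m\ge2q$, then generic $U$ and $V$ are eigenvector matrices of some $P_0\in\cM$.
\item[\bf(ii)] If $m>2q$, and some $d\le\min\{n-1,r-n\}$ satisfies $d^2<r\le nd$, then some $P_0\in\cM$ is obstructed.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Assume that the $r$ vectors $\col(\lambda_i^jv_i)_{j<q}$ are independent, and likewise the vectors $\col(\lambda_i^j\bar u_i)_{j<q}$. Each condition is generic, since it holds when every standard basis vector is used at most $q$ times.

Add further pairs $(\lambda,v)$, with new distinct values $\lambda$, to complete the first family to a basis of $\C^{qn}$. Solving a linear system gives a monic polynomial $L_1$ of degree $q$ with these $qn$ right eigenpairs. All its eigenvalues are simple. In the same way we get a monic $L_2$ of degree $q$ with simple eigenvalues $\lambda_i$ and left eigenvectors $u_i$.

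Let $w_i\ne0$ satisfy $w_i^*L_1(\lambda_i)=0$. By the independence of the second family, there is a polynomial $F$ of degree less than $q$ with $u_i^*F(\lambda_i)=w_i^*$ for all $i$. For $M\in\C^{n\times n}$ and $z\notin\Sp$ put
\[
R_M=(F+L_2M)L_1,\qquad P_0(\lambda)=(\lambda-z)^{m-2q}R_M(\lambda).
\]
As $M$ varies, $F(\lambda_i)+L_2(\lambda_i)M$ runs through all matrices $Y$ with $u_i^*Y=w_i^*$. So for generic $M$ it is invertible for every $i$, and so is the leading coefficient $M$. Then $P_0\in\cM$, with eigenvector matrices $U,V$.

(ii) A generic pair in $\cX_{r,d}$ satisfies the two independence conditions, because each projection of $\cX_{r,d}$ contains all matrices of rank $n$. By Lemma \ref{lem:ranks} it has the required ranks, and there are nonzero $B$ and $B'$. The expression
\begin{equation}\label{eq:overlap}
\sum_ia_i(B'^*u_i)(Bv_i)^*=B'^*\big(0\oplus\Theta(a)\big)B^*
\end{equation}
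is not identically zero, since $\Theta$ is onto. So $B'^*u_k\ne0$ and $Bv_k\ne0$ for some $k$.

The matrix $R_M(\lambda_k)$ runs through all matrices with left null vector $u_k$ and right null vector $v_k$. Choose one of rank $n-1$ that maps $B'^*u_k\in v_k^\perp$ to $Bv_k\in u_k^\perp$. Writing $\beta_i=u_i^*B'R_M(\lambda_i)^+Bv_i$, we get $\beta_k=\|B'^*u_k\|^2\ne0$. This persists when $M$ is moved slightly to a generic value. For $P_0$, the sum \eqref{eq:beta} is $\sum_i\beta_i(\lambda_i-z)^{2q-m}$. It has a pole at $z=\lambda_k$, so it is nonzero for some $z\notin\Sp$.
\end{proof}

For quadratics we use the resolvent form of a standard triple \cite[Chapter 2]{GLR}. Let $X\in\C^{n\times2n}$, $T\in\C^{2n\times2n}$ and $Y\in\C^{2n\times n}$, with $XY=0$ and $XTY$ invertible. Then $X(\lambda I-T)^{-1}Y$ is the inverse of a quadratic polynomial with invertible leading coefficient. Its eigenvalues are those of $T$, with the same multiplicities.

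\begin{lemma}\label{lem:quadratic}
Let $n\ge3$ and $m\ge2$. If $r=n+2$, then some $P_0\in\cM$ is obstructed. If $r\le n+2$, then the pairs of eigenvector matrices of elements of $\cM$ contain a nonempty open set.
\end{lemma}
\begin{proof}
Let $r=n+2$, and take a generic $(U,V)\in\cX_{r,2}$. The matrix $V_2\Lambda U_2^*$ is invertible. To see that this is generic, let $V_2$ have the rows $(e_1+e_2)^T,(e_3+e_4)^T$, let $U_2$ have the rows $(e_1-e_2)^T,(e_3-e_4)^T$, and let $U_1=V_1$ have the rows $e_5^T,\dots,e_r^T$. For $T'\in\C^{(n-2)\times(n-2)}$ put
\[
X=\Big[V\ \ -\begin{bmatrix}I_{n-2}\\0\end{bmatrix}\Big],\qquad T=\Lambda\oplus T',\qquad Y=\begin{bmatrix}U^*\\ [\,Z_1\ \ 0\,]\end{bmatrix}.
\]
Then $XY=0$, and $XTY=V\Lambda U^*-(T'Z_1\oplus0)$ is invertible for generic $T'$. We obtain a quadratic $R$ with
\[
R(\lambda)^{-1}=\sum_{i=1}^r\frac{v_iu_i^*}{\lambda-\lambda_i}-\big((\lambda I-T')^{-1}Z_1\oplus0\big).
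\]
It has the $\lambda_i$ as simple eigenvalues, with eigenvector matrices $U,V$. By Lemma \ref{lem:ranks}, the rank conditions for obstruction hold, and there are nonzero $B$ and $B'$.

The constant Laurent coefficient of $R^{-1}$ at $\lambda_i$ is a generalized inverse of $R(\lambda_i)$. So, up to a term independent of $T'$, the sum \eqref{eq:beta} equals
\[
-\sum_ip_i^*(\lambda_iI-T')^{-1}Z_1q_i,
\]
where $p_i$ and $q_i$ are the first $n-2$ entries of $B'^*u_i$ and $Bv_i$. Since $\Theta$ is onto, no nonzero element of $\ker\ell$ is supported on the trailing block. Hence the off-diagonal blocks $B_{12}$ and $B'_{21}$ are nonzero. The leading block of \eqref{eq:overlap} is $B_{21}'^*\Theta(a)B_{12}^*$, so $p_k\ne0$ and $q_k\ne0$ for some $k$.

Let one simple eigenvalue of $T'$ tend to $\lambda_k$, with a fixed spectral projector $\pi$ such that $p_k^*\pi Z_1q_k\ne0$, and keep the other eigenvalues fixed outside $\Sp$. The sum is then unbounded. Being rational in $T'$, it follows that $\beta\ne0$ for generic $T'$. For $m>2$, multiply $R$ by $(\lambda-z)^{m-2}$ as in the previous proof.

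The construction applies to a Zariski open subset of $\cX_{r,2}$. By \eqref{eq:rescale}, the pairs of eigenvector matrices therefore contain an open set when $r=n+2$. For smaller $r$, add auxiliary points to $\Sp$ and delete the corresponding columns afterwards.
\end{proof}

\end{document}
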